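\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Quantile}{\textup{Quantile}}
\newcommand{\Ber}{\textup{Ber}}
\newcommand{\fdiv}[2]{D_f(#1\,\|\,#2)}
\newcommand{\empP}{\hat{P}_n}
\newcommand{\Ptest}{P_{\textup{test}}}
\newcommand{\Cset}{\widehat{C}_{n,f,\rho}}

\title{\bf Robust Validation Revisited:\\ Coverage from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A prediction set calibrated on one population is often used on another.
  The main coverage theorem of Cauchois, Gupta, Ali and Duchi says how well
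  a robust conformal set then covers, in terms of an $f$-divergence between
  the two populations. Its proof computes worst-case distribution functions
  and quantiles exactly, and it rests on the convexity, monotonicity,
  continuity and inversion of an implicitly defined function. We prove the
  same theorem without any of these steps. Our argument applies the two-point
  data processing inequality twice, once to a rescaled coin flip and once to
  the rank of the test score, and each application takes a paragraph. It
  covers every $f$-divergence and all values of the assumed and true shifts,
  with no separate cases for ties or singular test distributions.
\end{abstract}

\noindent{\it Keywords:} Conformal inference, Data processing,
Distribution shift, $f$-divergences

\section{Introduction}

Conformal prediction owes its guarantee to a symmetry between validation and
test data, and a change of population destroys that symmetry.
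Cauchois, Gupta, Ali and Duchi~\cite{CauchoisGuAlDu24} respond by calibrating
against the least favorable distribution in an $f$-divergence ball around the
empirical law of the validation scores. Their main coverage
theorem~\cite[Thm.~1]{CauchoisGuAlDu24} gives a finite-sample lower bound on
the resulting coverage, whether or not the ball is as large as the true
shift. Our purpose is to give a simpler proof of that theorem.

We work with a fixed score $s : \mathcal{X} \times \mathcal{Y} \to \R$, whose
large values signal a poor fit, and write $S_i = s(X_i, Y_i)$. The validation
scores $S_1, \ldots, S_n$ are i.i.d.\ from $P_0$, with empirical distribution
$\empP$ and order statistics $S_{(1)} \le \cdots \le S_{(n)}$. The test score
$S_{n+1} \sim \Ptest$ is independent of them. Let
$\Quantile(\tau; P) = \inf\{t \in \R : P((-\infty, t]) \ge \tau\}$. For a
level $\alpha \in [0,1)$ and a radius $\rho \in [0, \infty)$, the robust
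prediction set is
\begin{equation}
  \label{eqn:set}
  \Cset(x) = \{y \in \mathcal{Y} : s(x,y) \le T\},
  \qquad
  T = \sup_{\fdiv{P}{\empP} \le \rho} \Quantile(1 - \alpha; P).
\end{equation}
The problem is to bound $\P(S_{n+1} \le T)$ from below.

Two observations shorten the argument. First, we need only a lower bound on
$T$, so it is enough to exhibit one distribution in the ball. Second, if we
average over the validation sample \emph{before} comparing $\Ptest$ with
$P_0$, then the desired bound is an infimum over a set for which we already
have a member. We therefore never need to know how this infimum varies with
its arguments.

\subsection{Background: ranks under exchangeability}
\label{sec:background}

Sort a list of $n+1$ numbers in increasing order, breaking ties uniformly at
random. If the list is exchangeable, each entry is equally likely to occupy
any given position, so the last entry has rank at most $k$ with probability
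exactly $k/(n+1)$. This is the usual basis of split conformal
inference~\cite{VovkGaSh05, LeiGSRiTiWa18}, and it is all that we take from
that theory.

\subsection{Related work}

The original proof~\cite{CauchoisGuAlDu24} is organized around the function
$g_{f,\rho}$ in~\eqref{eqn:g} below. A five-part lemma establishes its
convexity, strict monotonicity where positive, continuity up to the boundary,
endpoint behavior, and an inversion rule. A Markov kernel construction, in
three cases, then identifies the worst-case distribution function, and
inverting it gives the worst-case quantile. Finally, a coverage bound
conditional on the validation data is averaged using the convexity and
monotonicity of $g_{f,\rho^\star}$, where $\rho^\star$ is the true shift.

The shortest related argument we know is that of Ai and
Ren~\cite[Thm.~1]{AiRe24}, for a weighted variant of the method. They define
their threshold directly as a quantile at an inflated level, so the supremum
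in~\eqref{eqn:set} does not arise. They too apply data processing
conditionally on the sample, and then average using a lemma on the convexity
of $g_{f,\rho}$. Zou and Liu~\cite{ZouLi24} extend the worst-case quantile
formula to several source populations and combine it with concentration of
empirical distribution functions.

Our ingredients are known. Lemma~\ref{lemma:dpi} is the data processing
inequality for $[0,1]$-valued variables, as stated by Gerchinovitz, M\'enard
and Stoltz~\cite[Cor.~2]{GerchinovitzMeSt20}, following Garivier, M\'enard and
Stoltz~\cite{GarivierMeSt19} in the Kullback--Leibler case. Correia et
al.~\cite[Thm.~C.4]{CorreiaMaLoBe24} apply data processing to a coverage
indicator averaged over the calibration set, in order to bound conditional
entropy; our treatment of the rank uses the same device. Replacing a
divergence ball by an adjusted probability level is familiar in chance
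constrained programming~\cite{JiangGu16}, and likelihood ratios taking two
values already appear in~\cite{CauchoisGuAlDu24}. What we add is a way of
combining these ideas that proves the full theorem from the definition of
$g_{f,\rho}$ alone.

\subsection{A motivating example}
\label{sec:example}

Both halves of the proof are easy to see for $f(t) = |t-1|$, where $D_f$ is
twice the total variation distance. Let
$k = \lceil n \min\{1 - \alpha + \rho/2, 1\} \rceil$. The empirical mass
strictly below $S_{(k)}$ is less than $1 - \alpha + \rho/2$. Moving at most
$\rho/2$ of it up to $S_{(k)}$ leaves less than $1 - \alpha$ behind, and so
$T \ge S_{(k)}$. The test score has rank at most $k$ with probability
$k/(n+1)$ when there is no shift, and a shift of divergence $\rho^\star$
changes this probability by at most $\rho^\star/2$. Coverage is thus at least
$k/(n+1) - \rho^\star/2$. We will see that a general $f$ requires hardly more.

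\section{Robust coverage by data processing}

Let $f : \R \to (-\infty, \infty]$ be closed and convex, with $f(1) = 0$ and
$f = \infty$ on $(-\infty, 0)$. For $p, q \ge 0$, its perspective is
$F(p,q) = q f(p/q)$, with the usual conventions $F(p, 0) = p f'(\infty)$,
$f'(\infty) = \lim_{t \to \infty} f(t)/t$ and $0 \cdot \infty = 0$. If $P$ and
$Q$ have densities $p$ and $q$ with respect to a measure $\mu$, then
$\fdiv{P}{Q} = \int F(p,q)\, d\mu$. For Bernoulli distributions we write
\begin{equation*}
  h(\beta, z) = \fdiv{\Ber(z)}{\Ber(\beta)} = F(z, \beta) + F(1-z, 1-\beta),
\end{equation*}
and, as in~\cite{CauchoisGuAlDu24}, we set
\begin{equation}
  \label{eqn:g}
  \begin{split}
    g_{f,\rho}(\beta) & = \inf\{z \in [0,1] : h(\beta, z) \le \rho\}, \\
    g_{f,\rho}^{-1}(\tau) & = \sup\{\beta \in [0,1] : g_{f,\rho}(\beta) \le \tau\}.
  \end{split}
\end{equation}
Since $h(\tau, \tau) = 0$, we have $\tau \le g_{f,\rho}^{-1}(\tau) \le 1$, so
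the index
\begin{equation*}
  k = \lceil n\, g_{f,\rho}^{-1}(1 - \alpha) \rceil
\end{equation*}
belongs to $\{1, \ldots, n\}$. Our one analytic tool is the following form of
Jensen's inequality, whose short proof we include in
Appendix~\ref{sec:proof-dpi}.

\begin{lemma}[Data processing]
  \label{lemma:dpi}
  For distributions $P, Q$ on a common space and any measurable function
  $\varphi$ with values in $[0,1]$,
  \begin{equation*}
    h(\E_Q \varphi, \E_P \varphi) \le \fdiv{P}{Q}.
  \end{equation*}
\end{lemma}

\subsection{Bounding the worst-case quantile}

The first use of the lemma is deterministic.

\begin{proposition}
  \label{proposition:threshold}
  For every realization of the validation scores, $T \ge S_{(k)}$.
\end{proposition}

\noindent
The proof is in Appendix~\ref{sec:proof-threshold}. This inequality takes the
place of the identity in~\cite[Prop.~1]{CauchoisGuAlDu24}. Besides being
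easier to prove, it holds at boundary levels where equality fails. In
Section~\ref{sec:example}, for instance, $\rho/2 > \alpha$ allows more than
$\alpha$ of the mass to move arbitrarily far to the right, and then
$T = \infty$.

\subsection{Coverage under shift}

A second use of the lemma yields the theorem, which we prove in
Appendix~\ref{sec:proof-main}.

\begin{theorem}[{\cite[Thm.~1]{CauchoisGuAlDu24}}]
  \label{theorem:main}
  Let $S_1, \ldots, S_n \sim P_0$ and $S_{n+1} \sim \Ptest$ be independent,
  with $\rho^\star = \fdiv{\Ptest}{P_0}$ finite. Then
  \begin{equation*}
    \P\left(Y_{n+1} \in \Cset(X_{n+1})\right)
    \ge g_{f,\rho^\star}\left(
    \frac{\lceil n\, g_{f,\rho}^{-1}(1 - \alpha) \rceil}{n+1}\right).
  \end{equation*}
\end{theorem}

No relation between $\rho$ and $\rho^\star$ is assumed, $P_0$ may have atoms,
and $\Ptest$ need not be absolutely continuous with respect to $P_0$. The
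proof gives the same bound when $T$ is replaced by
$S_{(k)} = \Quantile(g_{f,\rho}^{-1}(1-\alpha); \empP)$, the threshold one
computes in practice.

We record two consequences, proved in Appendix~\ref{sec:proof-corollaries}.
The first recovers the finite-sample correction
of~\cite[Cor.~2]{CauchoisGuAlDu24}, again without regularity properties of
$g_{f,\rho}$. Its hypothesis $\beta_n \le 1$ says only that the corrected
level is defined.

\begin{corollary}
  \label{corollary:corrected}
  In the setting of Theorem~\ref{theorem:main}, suppose that
  $\rho^\star \le \rho$ and that
  $\beta_n = (1 + 1/n)\, g_{f,\rho}^{-1}(1 - \alpha) \le 1$. The
  set~\eqref{eqn:set} built with $\alpha_n = 1 - g_{f,\rho}(\beta_n)$ in place
  of $\alpha$ has coverage at least $1 - \alpha$.
\end{corollary}

The second shows that the argument does not depend on independence.

\begin{corollary}
  \label{corollary:joint}
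  Let $(S_1, \ldots, S_{n+1})$ have any joint law $L$ such that
  $\fdiv{L}{L_0} \le r < \infty$ for some exchangeable law $L_0$. Then
  $\P(Y_{n+1} \in \Cset(X_{n+1})) \ge g_{f,r}(k/(n+1))$.
\end{corollary}

\section{Discussion and conclusions}

The two radii in Theorem~\ref{theorem:main} play separate roles. The assumed
radius $\rho$ selects a rank $k$, and the true radius $\rho^\star$ limits how
far the probability of a rank at most $k$ can fall. One application of data
processing accounts for each.

The finer analysis in~\cite{CauchoisGuAlDu24} remains useful for other
purposes, such as evaluating worst-case quantiles exactly or expanding the
bound in terms of the derivative of $g_{f,\rho}$. We have not revisited those
results, nor the ones on estimating $\rho$ and on sensitivity to covariate
shift. In view of Corollary~\ref{corollary:joint}, it would be worthwhile to
identify models of dependent data whose scores are close in $f$-divergence to
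an exchangeable law.

\appendix

\section{Proofs of the coverage results}

Throughout, $\tau = 1 - \alpha \in (0, 1]$.

\subsection{Proof of Lemma~\ref{lemma:dpi}}
\label{sec:proof-dpi}

A closed convex function is the supremum of its affine minorants
$t \mapsto at + b$, and the supremum of their slopes is $f'(\infty)$. Hence
$F(p,q) = \sup_{(a,b)} (ap + bq)$ for all
$p, q \ge 0$~\cite[Thm.~12.1 and Cor.~13.5.1]{Rockafellar70}. For any
measurable $\psi$ with values in $[0,1]$, it follows that
\begin{equation*}
  F(\E_P \psi, \E_Q \psi)
  = \sup_{(a,b)} \int \psi \cdot (ap + bq)\, d\mu
  \le \int \psi\, F(p,q)\, d\mu.
\end{equation*}
Add the cases $\psi = \varphi$ and $\psi = 1 - \varphi$. \qed

\subsection{Proof of Proposition~\ref{proposition:threshold}}
\label{sec:proof-threshold}

Let $A = (-\infty, S_{(k)})$ and $m = \empP(A)$, so that
$m \le (k-1)/n < g_{f,\rho}^{-1}(\tau)$. By the supremum in~\eqref{eqn:g},
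some $\beta \in (m, 1]$ has $g_{f,\rho}(\beta) \le \tau$. Put
$\lambda = m/\beta < 1$. Then $\lambda g_{f,\rho}(\beta) < \tau$, so by the
infimum in~\eqref{eqn:g}, some $z \in [0,1]$ has $h(\beta, z) \le \rho$ and
$\lambda z < \tau$. Let $P$ be the distribution whose density with respect to
$\empP$ is $z/\beta$ on $A$ and $(1 - \lambda z)/(1 - m)$ off $A$. Then
$P(A) = \lambda z$ and
\begin{equation*}
  \fdiv{P}{\empP} = h(\lambda \beta, \lambda z) \le h(\beta, z) \le \rho,
\end{equation*}
where the first inequality is Lemma~\ref{lemma:dpi} for $\Ber(z)$,
$\Ber(\beta)$ and $\varphi(x) = \lambda x$. Thus $P$ lies in the ball, and
$P(A) < \tau$ gives $T \ge \Quantile(\tau; P) \ge S_{(k)}$. \qed

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof-main}

For $t \in \R$, let $\varphi(t)$ be the probability, over the validation
scores and the tie-breaking, that the last entry of $(S_1, \ldots, S_n, t)$
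has rank at most $k$. By exchangeability (Section~\ref{sec:background}),
$\E_{P_0} \varphi = k/(n+1)$, so Lemma~\ref{lemma:dpi} reads
\begin{equation*}
  h\left(\frac{k}{n+1},\, \E_{\Ptest} \varphi\right) \le \rho^\star.
\end{equation*}
That is, $\E_{\Ptest} \varphi$ belongs to the set whose infimum is
$g_{f,\rho^\star}(k/(n+1))$. A test score of rank at most $k$ is at most
$S_{(k)}$, and hence at most $T$ by Proposition~\ref{proposition:threshold}.
By independence,
\begin{equation*}
  \P(S_{n+1} \le T)
  \ge \P(S_{n+1} \text{ has rank at most } k)
  = \E_{\Ptest} \varphi
  \ge g_{f,\rho^\star}\left(\frac{k}{n+1}\right),
\end{equation*}
which is the theorem. \qed

\subsection{Proofs of Corollaries~\ref{corollary:corrected}
  and~\ref{corollary:joint}}
\label{sec:proof-corollaries}

For Corollary~\ref{corollary:corrected}, note that
$\beta_n > g_{f,\rho}^{-1}(\tau)$. The definition~\eqref{eqn:g} therefore
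gives $1 - \alpha_n > \tau > 0$, and it also gives
$g_{f,\rho}^{-1}(1 - \alpha_n) \ge \beta_n$. By Theorem~\ref{theorem:main} at
level $\alpha_n$, the coverage is at least $g_{f,\rho^\star}(\gamma)$, where
\begin{equation*}
  \gamma = \frac{\lceil n\, g_{f,\rho}^{-1}(1 - \alpha_n) \rceil}{n+1}
  \quad \text{satisfies} \quad
  g_{f,\rho}^{-1}(\tau) \le \gamma < 1.
\end{equation*}
Suppose that $g_{f,\rho^\star}(\gamma) < \tau$. Then
$h(\gamma, z) \le \rho^\star \le \rho$ for some $z < \tau$. Set
$\varepsilon = (\tau - z)/(1 - z) \in (0,1]$. Lemma~\ref{lemma:dpi} for
$\Ber(z)$, $\Ber(\gamma)$ and $\varphi(x) = x + \varepsilon(1-x)$ yields
$h(\gamma + \varepsilon(1 - \gamma), \tau) \le \rho$. Hence
$g_{f,\rho}^{-1}(\tau) \ge \gamma + \varepsilon(1 - \gamma) > \gamma$, a
contradiction.

For Corollary~\ref{corollary:joint}, let $\varphi(t_1, \ldots, t_{n+1})$ be
the probability, over the tie-breaking alone, that the last entry has rank at
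most $k$. Then $\E_{L_0} \varphi = k/(n+1)$, so Lemma~\ref{lemma:dpi} gives
$\E_L \varphi \ge g_{f,r}(k/(n+1))$. Proposition~\ref{proposition:threshold}
holds for every sample, so $\P(S_{n+1} \le T) \ge \E_L \varphi$. \qed

\end{document}
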